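\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sH}{\mathsf H}
\newcommand{\pp}{\mathsf p}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Looped Transformers with Layer Normalization Learn the Power Method from Finite Samples, Above a Depth Threshold}
\author{Claude}
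\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Zhang and Cao (2026) proved that a looped linear transformer with layer normalization, trained to predict principal components, converges to the power method. Their theorem needs exact population gradients of a rotation-invariant distribution, which confine the weights to a two-parameter family. We analyze training outside this family. First, for sufficiently deep models, we replace rotation invariance by a spectral gap and two moment conditions. Gradient descent from the same initialization then obeys the same rates, up to a relative error that is exponentially small in the depth. Polynomially many training matrices suffice, independently of the depth. Second, for rotation-invariant data, we show that one Hessian decides the outcome of stochastic gradient descent (SGD) with constant step size and batch size. If it is positive definite, SGD on $N$ examples, with $N$ and the batch size large enough, approaches the risk of the power method at rate $\widetilde O(t^{-1/2}+N^{-1})$. If it has a negative eigenvalue, online SGD converges to the power method with probability zero. In dimension $d$ and with relative gap $\gamma\ge 1/d$, a depth of order $\gamma^{-1}\log d$ is necessary and sufficient on a family of spiked distributions.
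\end{abstract}

\section{Introduction}
A transformer trained on many instances of a problem often behaves as if it ran a classical algorithm. Looped transformers apply one layer repeatedly, so they are a natural setting in which to ask which iteration training selects. \citet{WZC} answered this question for principal component prediction by a linear transformer with layer normalization (LN). At every depth $L$, population gradient descent converges to $L$ steps of the power method. The weights grow like $t^{1/4}$ and the excess loss decays like $t^{-1/2}$.

That theorem rests on an exact symmetry. With rotation-invariant data and exact gradients, the two nonzero weight blocks remain multiples of the identity, and training reduces to a recursion for two scalars. A finite training set, a random minibatch or an anisotropic distribution destroys this reduction. It was therefore not known whether the power method attracts the training dynamics or is only singled out by the symmetry. \citet{WZC} list finite-sample guarantees as an open direction. We give such guarantees and show that the answer depends on the depth.

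\medskip\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*,nosep]
\item We prove that deep looped transformers learn the power method without rotation invariance and without any condition on the smallest eigenvalue (Theorem~\ref{thm:gd}). The result covers the initialization of \citet{WZC} and an open set of initial values of the two blocks. It yields a polynomial sample complexity that does not depend on the depth (Corollary~\ref{cor:sample}).
\item For rotation-invariant data, we give a Hessian criterion for SGD with constant step size and batch size (Theorem~\ref{thm:sgd}). On one side, the rates of \citet{WZC} persist up to a logarithm and a statistical error $\widetilde O(1/N)$. On the other, convergence to the power method has probability zero.
\item We locate the depth at which the criterion changes sign (Theorem~\ref{thm:depth}). In particular, the theorem of \citet{WZC} cannot be extended to SGD without a condition on the depth.
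\end{itemize}

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Pairs $z=(\alpha,\beta)$ of $d\times d$ matrices carry the Frobenius inner product, so $\|z\|^2=\|\alpha\|_F^2+\|\beta\|_F^2$. The space of pairs with $\tr\alpha=\tr\beta=0$ is $\cZ$. The letters $c,C$ denote positive absolute constants, and $\Theta(\cdot)$ hides absolute constants as $t\to\infty$. The constants $c_*,C_*$ may also depend on the data distribution, the depth and the step size. Throughout, $d\ge3$.

\section{Related Works}
\textbf{Expressive power of transformers.} \citet{He} construct transformers without LN that compute principal eigenvectors. \citet{Ahn} show that certain critical points of deep linear transformers implement preconditioned gradient descent. These results identify weights that run an algorithm, but do not follow the training trajectory.

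\noindent\textbf{Optimization of transformers.} The closest work is \citet{WZC}, whose theorem we restate in Section~\ref{sec:arch}. We know of no later strengthening, and the survey of \citet{Le} records its dependence on rotation invariance, an integrability condition and a symmetric initialization. \citet{Gatmiry} analyze gradient flow for looped in-context regression, and \citet{ZC} show that a trained layer performs normalized gradient descent for logistic regression. \citet{MB} prove that the parameter of a rank-one attention layer aligns with a leading eigenvector. There the eigenvector is stored in the weights, whereas here it must be computed for each input.

\noindent\textbf{Techniques.} Several ideas in our proofs come from elsewhere. The vanishing of six gradient blocks and the use of squared increments to obtain growth rates are due to \citet{WZC} in the scalar case. \citet{ALL} explain how norm growth under normalization anneals the effective step size. We use a regularity inequality in the style of \citet{CLS}, and we treat the first gradient step separately, as in \citet{DLS}. Measuring the escape from a saddle by the distance to an invariant manifold goes back to \citet{Pemantle}. The matrix $\Psi$ in the appendix is the spatial sign covariance matrix \citep{DTV}.

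\section{Preliminaries}
The task, the architecture and the loss are those of \citet{WZC}.

\subsection{Principal Component Prediction}
For $X\in\RR^{d\times n}$, let $S=XX^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $u=u_1,\dots,u_d$. Let $\Pi$ be the projector onto the eigenspace of $\lambda_1$, and put $\Pi^\perp=I-\Pi$ and $\bar S=S/\lambda_1$. The task is to output a vector in the range of $\Pi$.

\begin{assumption}\label{ass:B}
For $\gamma\in(0,1/2]$ and $\mu\in(0,1]$, the distribution $\QQ$ of $X$ satisfies:
\begin{enumerate}[leftmargin=*,label=(B\arabic*),nosep]
\item The columns of $X$ are unit vectors.
\item $\gamma\le\lambda_2/\lambda_1\le1-\gamma$ almost surely.
\item $\EE\|\Pi^\perp(\beta+\bar S\alpha)u\|^2\ge\mu\|z\|^2$ for all $z=(\alpha,\beta)\in\cZ$.
\end{enumerate}
\end{assumption}
By (B1), $\max\{1,n/d\}\le\lambda_1\le n$. Condition (B3) says that, to first order, no $z\in\cZ\setminus\{0\}$ leaves the top eigenvector of $(I+\beta)S(I+\alpha)$ unchanged on all the data. The assumption allows finitely supported distributions and singular $S$. For training from zero we add approximate isotropy of one matrix, with $c_0$ a small absolute constant:
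\begin{enumerate}[leftmargin=*,label=(B4)]
\item $\Gamma_\QQ:=\EE[\lambda_1\Pi-S/d]$ satisfies $\|\Gamma_\QQ-\bar\Gamma I\|_F\le c_0\gamma^2\sqrt\mu\,\bar\Gamma$, where $\bar\Gamma=\tr\Gamma_\QQ/d$.
\end{enumerate}

\begin{example}\label{ex}
A rotation-invariant distribution with (B1) and (B2) satisfies the inequality in (B3) with $\mu=\operatorname{Var}(\lambda_j/\lambda_1)/(2d+4)$, where $j$ is an independent uniform index in $\{2,\dots,d\}$ (Lemma~\ref{lem:mu}). A distribution with density at least $\kappa$ with respect to this one satisfies it with $\kappa\mu$. Condition (B4) holds whenever the distribution is invariant under signed permutations of the coordinates, since $\Gamma_\QQ$ is then a multiple of $I$.
\end{example}

\subsection{Transformer Architecture}\label{sec:arch}
Let $a$ be uniform on the unit sphere and independent of $X$. For $\theta=(V,W)$ with $V,W\in\RR^{2d\times2d}$, put
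\[
E^{(0)}=\begin{pmatrix}X&0\\0&a\end{pmatrix},\qquad
E^{(l+1)}=\mathrm{LN}\big(E^{(l)}+VE^{(l)}E^{(l)\top}WE^{(l)}\big),
\]
where LN divides each column by its norm. The prediction $y_L$ consists of the last $d$ entries of the last column of $E^{(L)}$. With $\ell(y)=\|\Pi^\perp y\|^2/\|y\|^2$, the losses of the model and of the power method are
\[
\cL_\QQ(\theta)=\EE_{X\sim\QQ,\,a}\|\Pi^\perp y_L\|^2,\qquad
\cL_\QQ^\infty=\EE_{X\sim\QQ,\,a}\,\ell(S^La).
\]
All entries of $V$ and $W$ are trained. Let $\theta(A,B)$ be the parameter with blocks $W_{12}=A$, $V_{21}=B$ and all other blocks zero. The \emph{zero initialization} is $\theta(0,v_0I)$. When $\tr A,\tr B\ne0$, we write uniquely
\[
A=w(I+\alpha),\qquad B=v(I+\beta),\qquad z=(\alpha,\beta)\in\cZ,
\]
and put $\rho=wv$ and $\Delta^2=\|A-wI\|_F^2+\|B-vI\|_F^2$. For $\rho>0$, each layer multiplies the query by $\rho^{-1}I+(I+\beta)S(I+\alpha)$ and normalizes it (Lemma~\ref{lem:red}). If $\|z\|\le1$, this matrix is within $(\rho^{-1}+3\|z\|)\lambda_1$ of $S$ on every input with unit columns. We say that training \emph{converges to the power method} if $\rho_t\to\infty$ and $z_t\to0$. Finally, let
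\[
\Upsilon=-\lim_{\rho\to\infty}\rho^2\frac{d}{d\rho}\,\EE\,\ell\big((I+\rho S)^La\big).
\]
This limit exists and lies in $(0,\infty)$ in every setting below. It is the constant $\Upsilon_1$ of \citet{WZC}.

\begin{theorem}[\citealp{WZC}, Theorem 4.1 and Lemma A.5]\label{thm:old}
Let $\PP$ be invariant under $X\mapsto OX$ for all orthogonal $O$ and satisfy (B1), $\lambda_1>\lambda_d$ almost surely, and $\EE\lambda_d^{-1}<\infty$. Run gradient descent on $\cL_\PP$ from $\theta(0,I)$ with $0<\eta\le d/(2Ln)$. Then $\theta^{(t)}=\theta(w_tI,v_tI)$ with $w_t,v_t\ge0$, and
\[
w_t,v_t=(1+o(1))(4\eta\Upsilon t/d)^{1/4},\qquad
\cL_\PP(\theta^{(t)})-\cL_\PP^\infty=O\big(\sqrt{d\Upsilon/(\eta t)}\big).
\]
\end{theorem}

\section{Main Result}
We first treat gradient descent on a general training distribution, then SGD, and finally the role of depth.

\subsection{Learning the Power Method without Rotation Invariance}
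\begin{definition}
For $\theta(A,B)$, put $m=\min\{w,v\}$, $K=\max\{w,v\}/m$ and $\tau=\min\{1,\rho\}$. The parameter is \emph{admissible} if $m>0$ and
\[
\Delta\le c_0\gamma^2\sqrt\mu\,m,\qquad \eta\le c_0\gamma^2m^2,\qquad
L\ge\frac{C_0}{\gamma\tau}\log\frac{dK}{\gamma\mu\tau}.
\]
\end{definition}

\begin{theorem}\label{thm:gd}
There are absolute constants $c_0,C_0,C_1>0$ with the following property. Let $\QQ$ satisfy Assumption~\ref{ass:B}, and run gradient descent on $\cL_\QQ$ with $\eta=\sigma d/(2Ln)$, $\sigma\in(0,1]$. Suppose that one of the following holds.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item $\theta^{(0)}=\theta(0,v_0I)$ with $v_0\ge1$, condition (B4) holds, and
\[
L\ge C_1\Big(\frac1\gamma+\frac{d^5}{\gamma^4\sigma v_0^2}\Big)\log\frac d{\gamma\mu\sigma}.
\]
In this case put $t_0=1$.
\item $\theta^{(0)}$ is admissible. In this case put $t_0=0$.
\end{enumerate}
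Then $\theta^{(t_0)}$ is admissible. With $m,K,\tau$ evaluated at $\theta^{(t_0)}$, the following hold.
\begin{enumerate}[leftmargin=*]
\item \textbf{Structure of the parameters.} For all $t$, $\theta^{(t)}=\theta(A_t,B_t)$, and $w_t,v_t=\Theta((\eta\Upsilon t/d)^{1/4})$. For all $t\ge t_0$,
\[
\|z_t\|\le\exp\Big(-\frac{c\eta\mu(t-t_0)}{K^2m^2}\Big)+e^{-c\gamma\tau L},
\qquad\text{and}\qquad\limsup_{t\to\infty}\|z_t\|\le e^{-\gamma L/2}.
\]
\item \textbf{Convergence.} For all sufficiently large $t$,
\[
|\cL_\QQ(\theta^{(t)})-\cL_\QQ^\infty|\le C\sqrt{\frac{d\Upsilon}{\eta t}}+e^{-\gamma L/2}\cL_\QQ^\infty.
\]
\item \textbf{Test loss.} For every distribution $\PP$ satisfying (B1) and (B2),
\[
\limsup_{t\to\infty}|\cL_\PP(\theta^{(t)})-\cL_\PP^\infty|\le e^{-\gamma L/2}(\cL_\PP^\infty+\cL_\QQ^\infty).
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:gd}. With $v_0=\sigma=1$, case (a) uses the initialization and largest step size of Theorem~\ref{thm:old}, at polynomial depth. With $\sigma=1$ and $v_0\ge d^{5/2}\gamma^{-3/2}$, depth $C\gamma^{-1}\log(d/(\gamma\mu))$ is enough. Case (b) needs no isotropy.

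The mechanism is a separation of the loss into two parts. The first is the squared sine of the angle between the top eigenvectors of $BSA$ and $S$. It does not depend on $\rho$, and it drives $z$ towards zero. The second comes from stopping after $L$ iterations. It is exponentially small, but it is the only part that depends on $\rho$, and it drives $\rho$ to infinity.

Since $\QQ$ may be an empirical distribution, we obtain a sample complexity bound. The loss is still averaged over the query $a$, which is internal randomness of the model and not data.

\begin{corollary}\label{cor:sample}
Let $\PP$ satisfy Assumption~\ref{ass:B}, let $\delta\in(0,1)$, and let $\QQ$ be the empirical distribution of $N$ independent matrices from $\PP$. Choose $\eta$, $L$ and $\theta^{(0)}$ as in Theorem~\ref{thm:gd}, with $\mu/2$ in place of $\mu$. In case (a), suppose that $\Gamma_\PP$ is a multiple of $I$ and $N\ge Cd^4\gamma^{-6}\mu^{-1}\log(d/\delta)$. In case (b), suppose that $N\ge C\mu^{-1}\log(d/\delta)$. With probability at least $1-\delta$, the conclusions of Theorem~\ref{thm:gd} hold and
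\[
\limsup_{t\to\infty}\big|\cL_\PP(\theta^{(t)})/\cL_\PP^\infty-1\big|\le4e^{-\gamma L/2}/\delta.
\]
\end{corollary}

\subsection{Training with Stochastic Gradient Descent}
We now sample the queries as well. The training set consists of $N$ independent pairs $(X_i,a_i)$ with $X_i\sim\PP$. Each step averages the gradient over $b$ pairs drawn from it uniformly with replacement. We allow $b=\infty$ (full batch) and $N=\infty$ (fresh pairs at every step).

\begin{assumption}\label{ass:R}
$\PP$ is rotation-invariant, satisfies (B1), and has $\lambda_1>\lambda_d\ge\underline\lambda$ almost surely for some constant $\underline\lambda>0$.
\end{assumption}
This is the setting of Theorem~\ref{thm:old}, with the uniform lower bound that \citet{WZC} suggest for their integrability condition. Define
\[
F(z,s)=\EE\,\ell\big((sI+(I+\beta)S(I+\alpha))^La\big),
\]
so that $\cL_\PP(\theta(A,B))=F(z,1/\rho)$. Let $\sH$ be the Hessian of $F(\cdot,0)$ at $z=0$, restricted to $\cZ$.

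\begin{theorem}\label{thm:sgd}
Under Assumption~\ref{ass:R}, let $L\ge1$ and run SGD from $\theta(0,I)$ with $0<\eta\le d/(2Ln)$.
\begin{enumerate}[leftmargin=*]
\item \textbf{Convergence.} Suppose that $\sH\succ0$. For each $\delta\in(0,1/2)$ there are finite $t_0,N_0,b_0$ such that, if $N\ge N_0$ and $b\ge b_0$, the following holds with probability at least $1-\delta$. We have $\theta^{(t)}=\theta(A_t,B_t)$ with $w_t,v_t=\Theta((\eta\Upsilon t/d)^{1/4})$, and for all $t\ge t_0$,
\[
\|z_t\|^2+|\cL_\PP(\theta^{(t)})-\cL_\PP^\infty|\le C_*\Big(\frac{\log(t/\delta)}{\sqrt t}+\frac{\log(N/\delta)}N\Big).
\]
The last term is zero if $N=\infty$.
\item \textbf{Non-convergence.} Suppose that $\sH$ has a negative eigenvalue. For $N=\infty$ and every finite $b$, SGD converges to the power method with probability zero.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:sgd}. For $N=\infty$, the first part gives exact convergence without a decreasing step size or a growing batch.

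\subsection{The Role of Depth}
\begin{theorem}\label{thm:depth}
Suppose that Assumption~\ref{ass:R} holds.
\begin{enumerate}[leftmargin=*]
\item \textbf{Deep models.} If (B2) and (B3) hold and $L\ge C_0\gamma^{-1}\log(d/(\gamma\mu))$, then $\sH\succeq(\mu/4)I$.
\item \textbf{Shallow models.} If $\lambda_2=\dots=\lambda_d$ and $(\lambda_1/\lambda_2)^{2L}\le d/7$ almost surely, then $\sH$ has a negative eigenvalue.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:depth}. The two bounds match up to a constant factor on the following family. Let $n\ge d\ge49$ and $1/d\le\gamma\le1/4$. Let $\lambda_2=\dots=\lambda_d$, with $\lambda_2/\lambda_1$ equal to $1-\gamma$ or $1-2\gamma$ with equal probability. Matrices with unit columns and these spectra exist by the Schur--Horn theorem, and we rotate them uniformly at random. Example~\ref{ex} gives $\mu=\gamma^2/(8d+16)$, and $(1-2\gamma)^{-2L}\le e^{6\gamma L}$. Hence, on this family,
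\begin{center}
\emph{\parbox{0.88\textwidth}{online SGD with a large enough constant batch learns the power method with high probability if $L\ge C\gamma^{-1}\log d$. For every finite batch size, it almost surely fails to do so if $L\le\frac1{12}\gamma^{-1}\log d$.}}
\end{center}
Population gradient descent converges to the power method in both regimes, by Theorem~\ref{thm:old}. In the second regime its limit is a saddle point of $F(\cdot,0)$.

\section{Conclusions and Limitations}
The bias of looped transformers with LN towards the power method survives finite samples, anisotropy and gradient noise when the model is deep enough, and gradient noise can destroy it otherwise. Some restrictions remain. Our explicit depth bounds use a uniform spectral gap, which Theorem~\ref{thm:old} does not need. We do not know whether (B4) can be dropped for the zero initialization. The thresholds $N_0,b_0$ in Theorem~\ref{thm:sgd} are not explicit, and that theorem leaves open the case of a singular positive semidefinite $\sH$. As in \citet{WZC}, attention is linear and six weight blocks start at zero.

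\appendix

\section{Proof of Theorem \ref{thm:gd}}\label{app:gd}
The argument has four steps.
\begin{enumerate}[nosep]
\item We reduce training to the two matrices $A$ and $B$.
\item We put the loss of one data matrix into a normal form and separate its two parts.
\item We derive one gradient inequality for the direction $z$ and one for the scale $\rho$.
\item We control both by one induction, and check that the first step from zero is admissible.
\end{enumerate}

\begin{lemma}\label{lem:red}
Let $M=I+BSA$ and $M^La\ne0$. At $\theta(A,B)$ we have $y_L=M^La/\|M^La\|$, and the derivatives of $y_L$ in the other six blocks vanish. The matrix $M$ is invertible if $A=0$, or if $\rho>0$ and $\|z\|\le1/3$.
\end{lemma}
\begin{proof}
If the diagonal blocks of $V$ and $W$ vanish, a layer preserves the block-diagonal form of its input and acts by
\[
X\mapsto\mathrm{LN}(X+V_{12}aa^\top W_{21}X),\qquad a\mapsto\mathrm{LN}(a+V_{21}XX^\top W_{12}a).
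\]
This gives the formula for $y_L$. It also shows that changing only one of $V_{12},W_{21}$ has no effect.

Let $J=\diag(-I_d,I_d)$. The parameter $\theta'=(-JVJ,-JWJ)$ is $\theta$ with its diagonal blocks negated. If $\theta$ maps $E$ to $E'$, then $\theta'$ maps $JE$ to $JE'$. Also $JE^{(0)}$ is $E^{(0)}$ with its first $n$ columns negated, and layers commute with sign changes of columns. Thus $y_L(\theta')=y_L(\theta)$, and the derivatives in the diagonal blocks vanish.

Finally, $\det M=\det(I+S^{1/2}ABS^{1/2})$. For $\|z\|\le1/3$ we have $\|AB/\rho-I\|\le7/9$, so the last matrix has positive definite symmetric part.
\end{proof}

Near such parameters, compactness of the set of inputs bounds the normalizers away from zero, so we may differentiate under expectations. For arbitrary small pairs $z$, not necessarily in $\cZ$, define
\[
f(z,\rho)=\EE\,\ell\big((I+\rho(I+\beta)S(I+\alpha))^La\big),\qquad
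g=(g^\alpha,g^\beta)=\nabla_zf,\qquad D=-\rho\,\partial_\rho f.
\]
Then $\nabla_A\cL=g^\alpha/w$, $\nabla_B\cL=g^\beta/v$ and $\langle A,\nabla_A\cL\rangle=\langle B,\nabla_B\cL\rangle=-D$. With $m_t=\min\{|w_t|,|v_t|\}$, a gradient step therefore satisfies
\begin{align}
\Delta_{t+1}^2&\le\Delta_t^2-2\eta\langle g_t,z_t\rangle+\eta^2\|g_t\|^2/m_t^2,\label{eq:delta}\\
\|A_{t+1}\|_F^2&=\|A_t\|_F^2+2\eta D_t+\eta^2\|g_t^\alpha\|_F^2/w_t^2,\label{eq:norm}
\end{align}
and the analogue of \eqref{eq:norm} for $B$. These relations also hold for minibatch losses.

\medskip\noindent\textbf{Conventions.} Until the last paragraph of this appendix, $\theta^{(0)}$ is admissible, with values $m,K,\tau$. Put
\[
\pp=\frac{dLK}{\gamma\mu\tau},\qquad\eps_0=e^{-\gamma\tau L/6},
\]
and write $x\lesssim y$ for $x\le\pp^Cy$. The depth condition gives $\log\pp\le2\gamma\tau L/C_0+\log(\gamma\tau L)$ and $\gamma\tau L\ge C_0$. Hence, for any fixed $C$ and sufficiently large $C_0$,
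\begin{equation}\label{eq:absorb}
\pp^C\le\eps_0^{-1/2}.
\end{equation}
So a quantity that is $\lesssim\eps_0$ is smaller than any prescribed power $\pp^{-C}$. We use this finitely many times.

Fix $X$ satisfying (B1) and (B2). Put $S_z=(I+\beta)\bar S(I+\alpha)$ and
\[
h(z,\vt)=\EE_a\,\ell\big(((1-\vt)I+\vt S_z)^La\big),\qquad q_j=1-\vt+\vt\lambda_j/\lambda_1,\qquad q=q_2.
\]
Then $f(z,\rho)=\EE_Xh(z,\vt)$ with $\vt=\rho\lambda_1/(1+\rho\lambda_1)$. If $\rho\ge\rho_0/2$, then $\vt\ge\tau/3$. We work in the region $\|z\|\le c\gamma^2$, $\tau/3\le\vt\le1$, where $\gamma\le q\le1-\gamma\vt$ and $q^L\le\eps_0$. Set $\eps=q^L$ if $\|z\|\le c\gamma^2/L$, and $\eps=\eps_0$ otherwise. The functions $\Psi,\varphi,\chi,\omega$ and the Gaussian vector $\xi$ are defined in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:nf}
The matrix $S_z$ has a smooth unit eigenvector $\hat u(z)$ with $\hat u(0)=u$, whose derivatives of order $k\le2$ are bounded by $C\gamma^{-k}$. Put $e=\Pi^\perp\hat u$. There are smooth unit vectors $x(z,\vt)$, $x_*(z)$ and a smooth matrix $G(z,\vt)=\Pi^\perp G\Pi^\perp$ such that:
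\begin{enumerate}[label=(\roman*),nosep]
\item $h=1-x^\top\Psi(\Pi+G)x$ and $\|\Pi^\perp x_*\|=\|e\|$.
\item At $z=0$, $x=x_*=u$ and $G=G_0:=\sum_{j\ge2}q_j^Lu_ju_j^\top$.
\item The derivatives in $(z,\vt)$ of orders $0,1,2$ are $\lesssim1$ for $x_*$, and $\lesssim\eps$ for $G$ and $x-x_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\|S_z-\bar S\|\le3\|z\|$, the resolvent of $S_z$ has norm at most $4/\gamma$ on the circle $|\zeta-1|=\gamma/2$. Thus $P=\frac1{2\pi i}\oint(\zeta-S_z)^{-1}d\zeta$ is a real projector of rank one. It equals $\Pi$ at $z=0$, and its derivatives of order $k\le2$ are bounded by $C\gamma^{-k}$. The corresponding eigenvalue $\lambda=\tr(S_zP)$ satisfies $|\lambda-1|\le3\|z\|$ by the Bauer--Fike theorem. Take $\hat u=Pu/\|Pu\|$.

Up to a positive factor, $((1-\vt)I+\vt S_z)^L$ equals
\[
T=P+Z,\qquad Z=Y^L(I-P),\qquad Y=\frac{(1-\vt)I+\vt(S_z-\lambda P)}{1-\vt+\vt\lambda}.
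\]
We have $\|Y\|\le q+C\vt\|z\|/\gamma$. This is at most $1-\gamma\tau/6$ in the whole region, and at most $q(1+1/L)$ if $\|z\|\le c\gamma^2/L$. In both cases $\|Y\|^{L-2}\lesssim\eps$. By the product rule, $Z$ and its first two derivatives are $\lesssim\eps$.

For a unit vector $y\ne-u$, let $R(y)=I+2yu^\top-(u+y)(u+y)^\top/(1+u^\top y)$. This is a rotation taking $u$ to $y$, and $R(u)=I$. For any $T'$ within a small absolute distance of $\Pi$, let $y,y'$ be its top left and right singular vectors, chosen near $u$. Define
\[
\mathcal O(T')=R(y),\qquad\mathcal G(T')=R(y)^\top T'R(y')/\|T'\|-\Pi.
\]
By the resolvent formula for $T'T'^\top$, the derivatives of these maps up to order three are bounded by absolute constants. Moreover $\mathcal G=\Pi^\perp\mathcal G\Pi^\perp$, $\mathcal G(P)=0$ and $\mathcal O(P)=R(\hat u)$.

Set $G=\mathcal G(T)$, $x=\mathcal O(T)^\top u$ and $x_*=\mathcal O(P)^\top u$. We have $h=1-u^\top\Psi(T)u$, $\Psi(T)=\mathcal O(T)\Psi(\Pi+G)\mathcal O(T)^\top$ and $u^\top x_*=u^\top\hat u$. This gives (i), and (ii) is immediate. For (iii), differentiate $\mathcal F(T)-\mathcal F(P)=\int_0^1\mathrm d\mathcal F(P+sZ)[Z]\,ds$ for $\mathcal F=\mathcal O,\mathcal G$. Every resulting term contains $Z$ or one of its derivatives.
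\end{proof}

\begin{lemma}\label{lem:cmp}
For $\vt<1$,
\begin{align}
\|\nabla_{(z,\vt)}(h-\|e\|^2)\|&\lesssim\eps,\label{eq:c1}\\
-\partial_\vt h(0,\vt)&\ge c\gamma q^L,\label{eq:c2}\\
|\partial_\vt h(z,\vt)-\partial_\vt h(0,\vt)|&\lesssim q^L\|z\|^{1/2}\qquad\text{if }\|z\|\le c\gamma^2/L.\label{eq:c3}
\end{align}
Also, $\partial_\vt h(0,\vt)$ has a limit as $\vt\to1$.
\end{lemma}
\begin{proof}
For $\vt<1$ the matrix $\Pi+G$ is invertible, by the determinant argument of Lemma~\ref{lem:red}. Lemma~\ref{lem:psi} then shows that $\Psi(\Pi+G)-\Pi$ and its first derivatives are $\lesssim\eps$. So \eqref{eq:c1} follows from
\[
h-\|e\|^2=-x^\top(\Psi(\Pi+G)-\Pi)x-(x-x_*)^\top\Pi(x+x_*).
\]
Let $\|z\|\le c\gamma^2/L$. By Lemma~\ref{lem:nf}(ii) and (iii), $\|x-u\|\lesssim\|z\|$ and
\[
\|\partial_\vt x\|+\|G-G_0\|+\|\partial_\vt G-\partial_\vt G_0\|\lesssim q^L\|z\|.
\]
Hence $|\partial_\vt h-\partial_\vt\varphi(G)|\lesssim q^L\|z\|$, where
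\[
\partial_\vt\varphi(G)=\EE\langle\omega(G\xi),(\partial_\vt G)\xi\rangle.
\]
Put $\xi_2=u_2^\top\xi$, so that $\|G_0\xi\|\ge q^L|\xi_2|$. Lemma~\ref{lem:chi} gives
\[
\|\omega(G\xi)-\omega(G_0\xi)\|\lesssim\|z\|\|\xi\|+\big(\|z\|\|\xi\|/|\xi_2|\big)^{1/2}.
\]
Since $\EE[\|\xi\|^{3/2}|\xi_2|^{-1/2}]\le Cd$ and $\|\partial_\vt G_0\|\lesssim q^L$, we obtain \eqref{eq:c3}.

The matrix $-\partial_\vt G_0=\sum_{j\ge2}Lq_j^{L-1}(1-\lambda_j/\lambda_1)u_ju_j^\top$ commutes with $G_0$ and dominates $\gamma G_0$. Therefore
\[
-\partial_\vt h(0,\vt)\ge\gamma\,\EE\big[\chi'(\|G_0\xi\|)\|G_0\xi\|\big].
\]
As $\EE\|G_0\xi\|^2\le d\eps_0^2\le0.1$, the event $\{|\xi_2|\ge1/2,\ \|G_0\xi\|\le1\}$ has probability at least $1/2$. On it the integrand is at least $\chi'(1)q^L/2$, which proves \eqref{eq:c2}. The limit at $\vt=1$ exists by dominated convergence, because $\omega$ is bounded and continuous away from zero.
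\end{proof}

\begin{lemma}\label{lem:phi}
Let $\Phi(z)=\EE\|e(z)\|^2$ and $r=c\gamma^2\sqrt\mu$ with $c$ small. For $z\in\cZ$ with $\|z\|\le r$,
\[
\Phi\ge\mu\|z\|^2/2,\qquad\langle\nabla\Phi,z\rangle\ge\Phi,\qquad\|\nabla\Phi\|^2\le C\gamma^{-2}\Phi.
\]
\end{lemma}
\begin{proof}
Differentiating $S_z\hat u=\lambda\hat u$ at zero gives $(I-\bar S)\,\mathrm de(0)[z]=\Pi^\perp(\beta+\bar S\alpha)u$. Since $\|I-\bar S\|\le1$, (B3) yields $\EE\|\mathrm de(0)[z]\|^2\ge\mu\|z\|^2$. By Taylor's theorem, $e(z)$ differs from both $\mathrm de(0)[z]$ and $\mathrm de(z)[z]$ by at most $C\gamma^{-2}\|z\|^2\le\sqrt\mu\|z\|/4$. Thus $\sqrt\Phi\ge\frac34\sqrt\mu\|z\|$, and
\[
\langle\nabla\Phi,z\rangle=2\EE\langle e,\mathrm de(z)[z]\rangle\ge2\Phi-\tfrac12\sqrt\mu\|z\|\sqrt\Phi\ge\Phi.
\]
The last claim follows from $\|\mathrm de\|\le C/\gamma$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:reg}
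Put $\nu=\mu/8$, $D^0(\rho)=D(0,\rho)$ and $\bar\eps(\rho)=\EE q^L$. There are $\Lambda=C\gamma^{-2}\ge1$, $\zeta(\rho)=\pp^C\bar\eps(\rho)^2$ and $0\le\kappa\lesssim\eps_0/n$ such that, for $z\in\cZ$, $\|z\|\le r$ and $\rho\ge\rho_0/2$,
\begin{align}
\langle g,z\rangle&\ge\nu\|z\|^2+\|g\|^2/\Lambda-\zeta(\rho),\label{eq:r1}\\
|D-D^0(\rho)|&\le D^0(\rho)/2+\kappa\nu\|z\|^2/\rho.\label{eq:r2}
\end{align}
Moreover, $D^0$ is continuous, $c\gamma\tau^2\bar\eps(\rho)/(n\rho)\le D^0(\rho)\lesssim\eps_0$, and $\rho D^0(\rho)\to\Upsilon\in(0,\infty)$.
\end{lemma}
\begin{proof}
We have $D=-\EE[\vt(1-\vt)\partial_\vt h]$ and $\rho\vt(1-\vt)=\vt^2/\lambda_1\in[\tau^2/(9n),d/n]$. The claims on $D^0$ follow from Lemma~\ref{lem:cmp} and dominated convergence.

By \eqref{eq:c2} and \eqref{eq:c3}, there is $r_1=\pp^{-C}\le c\gamma^2/L$ such that $|D-D^0|\le D^0/2$ for $\|z\|\le r_1$. For these $z$, \eqref{eq:c1} gives $\|g-\nabla\Phi\|\le\zeta_1:=\pp^C\bar\eps$. For $\|z\|>r_1$ we have $1\lesssim\|z\|$. Then \eqref{eq:c1} gives $|D|+D^0\lesssim\eps_0\|z\|^2/(n\rho)$ and $\|g-\nabla\Phi\|\lesssim\eps_0\|z\|$. This proves \eqref{eq:r2}, and in both cases $\|g-\nabla\Phi\|\le\zeta_1+\mu\|z\|/16$. Lemma~\ref{lem:phi} now gives
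\[
\langle g,z\rangle\ge\Phi/2+\mu\|z\|^2/8-4\zeta_1^2/\mu,\qquad
\|g\|^2\le C\gamma^{-2}\Phi+3\zeta_1^2.
\]
Eliminating $\Phi$ yields \eqref{eq:r1}.
\end{proof}

\begin{lemma}\label{lem:dyn}
From an admissible $\theta^{(0)}$, we have $w_t,v_t=\Theta((\eta\Upsilon t/d)^{1/4})$ and
\[
\|z_t\|^2\le\exp\Big(-\frac{\eta\nu t}{4K^2m^2}\Big)+\eps_0^{1/2}\quad(t\ge0),\qquad
\limsup_{t\to\infty}\|z_t\|\lesssim\EE(\lambda_2/\lambda_1)^L.
\]
\end{lemma}
\begin{proof}
Put $\kappa'=\kappa+\eta\Lambda$. For small $c_0$ and all $\rho\ge\rho_0/2$,
\begin{equation}\label{eq:small}
\Delta_0\le\frac{rm}{10},\qquad\kappa'\le\frac{m^2}2,\qquad
\frac{4K^2\zeta(\rho)}\nu\le\frac{r^2}{100},\qquad\kappa'K^2\zeta(\rho)\le\frac{\rho D^0(\rho)}{100}.
\end{equation}
The first three follow from admissibility, $m^2\ge\tau/K$ and \eqref{eq:absorb}. For the fourth, $\eta n\le d$ gives $\kappa'\lesssim1/n$. Hence its left side is $\lesssim\eps_0\bar\eps/n$, while $\rho D^0\ge c\gamma\tau^2\bar\eps/n$.

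Define
\[
H_t=\frac\eta d\sum_{s<t}D^0(\rho_s),\qquad H_t^-=m^2+H_t,\qquad H_t^+=K^2m^2+H_t\le K^2H_t^-.
\]
We prove by induction that
\begin{equation}\label{eq:ind}
w_t,v_t>0,\qquad\frac{w_t^2}{w_0^2+H_t},\ \frac{v_t^2}{v_0^2+H_t}\in\Big[\frac12,4\Big],\qquad\Delta_t^2\le\frac{r^2H_t^-}{100}.
\end{equation}
This holds at time zero. Suppose that it holds up to time $t$. For $s\le t$ we then have $\|z_s\|\le r$, $\rho_s\ge\rho_0/2$ and $H_s^-/2\le m_s^2\le\rho_s\le4K^2H_s^-$. So Lemma~\ref{lem:reg} applies, $H_s$ increases, and $\eta\Lambda\le m_s^2$.

\emph{Direction.} With $\zeta_s=\zeta(\rho_s)$, inequalities \eqref{eq:delta} and \eqref{eq:r1} give
\begin{equation}\label{eq:diss}
2\eta\nu\|z_s\|^2+\eta\|g_s\|^2/\Lambda\le\Delta_s^2-\Delta_{s+1}^2+2\eta\zeta_s.
\end{equation}
Since $\|z_s\|^2\ge\Delta_s^2/(4H_s^+)$, it follows that
\begin{equation}\label{eq:contr}
\Delta_{s+1}^2\le(1-k_s)\Delta_s^2+k_s\cdot4H_s^+\zeta_s/\nu,\qquad k_s=\frac{\eta\nu}{2H_s^+}\le1.
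\end{equation}
By \eqref{eq:small}, this proves the bound on $\Delta_{t+1}$ in \eqref{eq:ind}. By \eqref{eq:diss}, the squared length of step $t$ is at most $\Delta_t^2+2\eta\zeta_t\le0.03H_t^-<m_t^2$. Hence $w_{t+1},v_{t+1}>0$.

\emph{Scale.} By \eqref{eq:norm} and \eqref{eq:r2}, $\|A_{t+1}\|_F^2-\|A_0\|_F^2$ lies in $[dH_{t+1}-\mathcal E,\,3dH_{t+1}+\mathcal E]$, where
\begin{align*}
\mathcal E&=\sum_{s\le t}\Big(\frac{2\eta\kappa\nu\|z_s\|^2}{\rho_s}+\frac{\eta^2\|g_s\|^2}{m_s^2}\Big)
\le2\kappa'\sum_{s\le t}\frac{\Delta_s^2-\Delta_{s+1}^2+2\eta\zeta_s}{H_s^-}\\
&\le\frac{2\kappa'\Delta_0^2}{m^2}+16\sum_{s\le t}\frac{\eta\kappa'K^2\zeta_s}{\rho_s}
\le\Delta_0^2+0.16\,dH_{t+1}.
\end{align*}
The three inequalities use \eqref{eq:diss}, summation by parts with $H_s^-$ increasing, and \eqref{eq:small}. Now $dw^2=\|A\|_F^2-\|A-wI\|_F^2$, and $\Delta_0^2,\Delta_{t+1}^2\le H_{t+1}^-/100$. Therefore $w_{t+1}^2/(w_0^2+H_{t+1})\in[0.8,3.2]$. The same argument applies to $v$, and the induction closes.

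\emph{Rates.} If $H_t$ were bounded, $\rho_t$ would stay in a compact interval on which $D^0$ is bounded below, a contradiction. So $H_t\to\infty$ and $w_t^2,v_t^2,\rho_t=\Theta(H_t)$. Then $H_{t+1}-H_t=\Theta(\eta\Upsilon/(dH_t))$, and $H_{t+1}^2-H_t^2=\Theta(\eta\Upsilon/d)$. Summing gives the growth of $w_t$ and $v_t$.

By \eqref{eq:contr}, $y_t=\Delta_t^2/H_t^+$ satisfies $y_{t+1}\le(1-k_t)y_t+4k_t\zeta_t/\nu$. Also $\|z_t\|^2\le2y_tH_t^+/H_t^-$. Consequently
\[
\|z_t\|^2\le\exp\Big(-\sum_{s<t}k_s\Big)+\frac{8K^2}\nu\sup_s\zeta_s,\qquad
\sum_{s<t}k_s\ge\min\Big\{\frac{\eta\nu t}{4K^2m^2},\frac\nu{4\sup D^0}\Big\}.
\]
Both suprema are $\lesssim\eps_0$, so $e^{-x}\le1/x$ and \eqref{eq:absorb} give the bound for all $t$. Finally, $\sum k_t=\infty$ and $H_t^+/H_t^-\to1$. Hence $\limsup\|z_t\|^2\le(8/\nu)\lim\zeta_t$, which is the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
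Consider case (b). For a distribution $\PP$ with (B1) and (B2), put $\eps_\PP=\EE_\PP(\lambda_2/\lambda_1)^L\le e^{-\gamma L}$. Identity \eqref{eq:cauchy} gives $\eps_\PP\le2\cL_\PP^\infty$. Part 1 follows from Lemmas~\ref{lem:red} and \ref{lem:dyn} and from \eqref{eq:absorb}.

For large $t$ we have $\|z_t\|\lesssim\eps_\QQ$, and hence $\|z_t\|\le c\gamma^2/L$. Integrating \eqref{eq:c1} gives $|h(z_t,\vt)-h(0,\vt)|\lesssim\|z_t\|^2+q^L\|z_t\|$. Let $f_\PP$ be the function $f$ for the distribution $\PP$. For large $t$, by \eqref{eq:absorb},
\[
|\cL_\PP(\theta^{(t)})-f_\PP(0,\rho_t)|\le\pp^C\eps_\QQ(\eps_\QQ+\eps_\PP)\le\tfrac12e^{-\gamma L/2}(\cL_\QQ^\infty+\cL_\PP^\infty).
\]
Since $f_\PP(0,\rho)\to\cL_\PP^\infty$, part 3 follows. Part 2 follows with $\PP=\QQ$, because
\[
f_\QQ(0,\rho)-\cL_\QQ^\infty=\int_\rho^\infty D^0(s)\,\frac{ds}s=(1+o(1))\frac\Upsilon\rho.
\]

In case (a), it suffices to show that $\theta^{(1)}$ is admissible. At $\theta(0,v_0I)$ we have $\nabla_B\cL_\QQ=0$. Using $\EE[(a^\top\Pi a)aa^\top]=(I+2\Pi)/(d(d+2))$, we also have
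\[
\nabla_A\cL_\QQ=-2Lv_0\,\EE\big[S(I-aa^\top)\Pi aa^\top\big]=-\frac{2Lv_0}{d+2}\Gamma_\QQ.
\]
Thus $B_1=v_0I$ and $A_1=\frac{\sigma v_0d}{n(d+2)}\Gamma_\QQ$. By (B1) and (B2),
\begin{equation}\label{eq:gamma}
\bar\Gamma=\frac1{d^2}\,\EE\sum_{j\ge2}(\lambda_1-\lambda_j)\in\Big[\frac{\gamma n(d-1)}{d^3},\frac nd\Big].
\end{equation}
So $\sigma\gamma v_0/(3d^2)\le w_1\le v_0$. At $\theta^{(1)}$ we therefore have $m=w_1$, $K\le3d^2/(\sigma\gamma)$ and $1/\tau\le1+3d^2/(\sigma\gamma v_0^2)$. The condition on $\Delta_1$ is (B4). The condition $\eta\le c_0\gamma^2w_1^2$ holds once $L\ge Cd^5/(\gamma^4\sigma v_0^2)$. This bound and the depth condition of admissibility both follow from (a) when $C_1$ is large.
\end{proof}

\section{Proof of Corollary \ref{cor:sample}}
\begin{proof}
The matrix Chernoff inequality \citep{Tropp} states the following. Let $N$ i.i.d.\ positive semidefinite matrices of size $k$ have norm at most $R$ and mean at least $\mu I$. Then their average is at least $(\mu/2)I$ with probability at least $1-ke^{-N\mu/(8R)}$. We apply it to the quadratic forms in (B3), with $k\le2d^2$ and $R=2$. So $\QQ$ satisfies (B3) with $\mu/2$, with probability at least $1-\delta/3$.

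In case (a), we have $\|\lambda_1\Pi-S/d\|_F\le2n$. The variance bound and McDiarmid's inequality give $\|\Gamma_\QQ-\Gamma_\PP\|_F\le Cn\sqrt{\log(3/\delta)/N}$ with probability at least $1-\delta/3$. By \eqref{eq:gamma} and the choice of $N$, this implies (B4).

Finally, $\EE\cL_\QQ^\infty=\cL_\PP^\infty$, so $\cL_\QQ^\infty\le3\cL_\PP^\infty/\delta$ with probability at least $1-\delta/3$. Now apply Theorem~\ref{thm:gd}.
\end{proof}

\section{Proof of Theorem \ref{thm:sgd}}\label{app:sgd}
On the set $\|z\|\le1/3$, $0\le s\le1$, the matrix $sI+(I+\beta)S(I+\alpha)$ is invertible, by the argument of Lemma~\ref{lem:red} and $S\succeq\underline\lambda I$. By compactness, the sample loss has derivatives of each order in $(z,s)$ that are bounded uniformly in the sample.

Rotation invariance makes both components of $\nabla_zF(0,s)$ commute with every orthogonal matrix. They are therefore multiples of $I$, and $\nabla_zF(0,s)$ is orthogonal to $\cZ$. Since $F(\cdot,0)$ is unchanged by rescaling $I+\alpha$ or $I+\beta$, we get $\nabla_zF(0,0)=0$. Also $D=s\,\partial_sF$ at $s=1/\rho$, and $\partial_sF(0,0)=\Upsilon$.

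In this appendix, $g_t$ and $D_t$ refer to the minibatch loss, and $\EE_t$ conditions on the training set and the past. On the set above, $\|g_t\|\le C_*$ and $|D_t|\le C_*/\rho_t$. By Lemma~\ref{lem:red}, the six other blocks remain zero as long as SGD is defined.

\subsection{Convergence}
We follow the population trajectory up to a time $t_0$, and then control the scale and the direction by martingale bounds.

\paragraph{Step 1: Conditional means.}
Put $\epsilon^2=\log(N/\delta)/N$. By Hoeffding's inequality on a $(1/N)$-net, with probability at least $1-\delta/4$ the $(z,s)$-gradient of the training loss is uniformly within $C_*\epsilon$ of that of $F$. We work on this event. Since $\sH\succ0$, there is $r_*>0$ such that $\langle\nabla_zF,z\rangle\ge c_*\|z\|^2$ for $z\in\cZ$ and $\|z\|+s\le r_*$. Put $o_t=\|z_t\|+1/\rho_t+\epsilon+1/b$. In this region,
\begin{equation}\label{eq:means}
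\EE_t\langle g_t,z_t\rangle\ge c_*\|z_t\|^2-C_*\epsilon^2,\qquad
\EE_t\|g_t\|^2+|\rho_t\EE_tD_t-\Upsilon|\le C_*o_t.
\end{equation}

\paragraph{Step 2: The initial phase.}
We will choose a constant $C_2$, then $t_0$, and then $N_0$ and $b_0$, each sufficiently large. In Steps 2--4 the constants $c_*,C_*$ do not depend on these choices. Put $\varsigma_t=\sqrt{4\eta\Upsilon t/d}$.

Sample gradients are bounded and Lipschitz near each of the first $t_0$ population iterates. By induction and the law of large numbers, $\theta^{(t_0)}$ converges in probability to the population iterate as $\min\{N,b\}\to\infty$. So by Theorem~\ref{thm:old}, with probability at least $1-\delta/4$,
\[
w_{t_0},v_{t_0}>0,\qquad w_{t_0}^2,v_{t_0}^2\in[0.9\varsigma_{t_0},1.1\varsigma_{t_0}],\qquad\Delta_{t_0}\le1.
\]
We work on this event too. Define $H_{t_0}=\varsigma_{t_0}$, $H_{t+1}=H_t+2\eta\Upsilon/(d\rho_t)$ and $\phi_t=\log(t/\delta)+\epsilon^2\sqrt t$. Let $T$ be the first $t\ge t_0$ at which one of the conditions
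\begin{equation}\label{eq:stop}
w_t,v_t\in\big[\sqrt{H_t/2},\sqrt{2H_t}\big],\qquad\Delta_t^2\le C_2\phi_t
\end{equation}
fails. For $t<T$ we have $H_{t+1}^2-H_t^2\in[2,12]\cdot\eta\Upsilon/d$. Hence $H_t^2/\varsigma_t^2\in[1/2,3]$ for $t\le T$. For $t<T$ we also have $\|z_t\|^2\le C_*C_2\phi_t/\sqrt t$. Thus $o_t$ can be made uniformly as small as we wish, and \eqref{eq:means} applies. All martingale differences below are set to zero from time $T$ on.

\paragraph{Step 3: The direction.}
By \eqref{eq:delta} and \eqref{eq:means}, for $t_0\le t<T$,
\[
\Delta_{t+1}^2\le(1-k_t)\Delta_t^2+C_*k_t\phi_t+\xi_t,\qquad k_t=c_*/\sqrt t\le1.
\]
Here $\xi_t$ is a martingale difference with $\xi_t^2\le C_*\|z_t\|^2\le C_*C_2k_t\phi_t$. The deterministic weights $\pi_{s,t}=\prod_{s<j<t}(1-k_j)$ satisfy $\sum_s\pi_{s,t}k_s\le1$. Apply Azuma's inequality for each $t$ and take a union bound. With probability at least $1-\delta/4$,
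\[
\sum_{t_0\le s<t}\pi_{s,t}\xi_s\le C_*\sqrt{C_2\phi_t\log(t/\delta)}\le C_*\sqrt{C_2}\,\phi_t\qquad\text{for all }t\ge t_0.
\]
So $\Delta_t^2\le1+C_*(1+\sqrt{C_2})\phi_t\le C_2\phi_t$ for $t\le T$, if $C_2$ is large in terms of $C_*$.

\paragraph{Step 4: The scale.}
For $t<T$, the increment in \eqref{eq:norm} has absolute value at most $C_*/\sqrt t$. By \eqref{eq:means}, its conditional mean lies in $[0.9,1.1]\cdot d(H_{t+1}-H_t)$. The same holds for $B$. By Azuma's inequality and a union bound, with probability at least $1-\delta/4$ both martingale parts are bounded by $C_*\log(t/\delta)$ for all $t\ge t_0$. If $T<\infty$, it follows that
\[
|w_T^2-H_T|,\ |v_T^2-H_T|\le0.1H_T+C_*C_2\phi_T\le0.3H_T.
\]
The last step has length at most $C_*T^{-1/4}$, so $w_T,v_T>0$. Then \eqref{eq:stop} holds at $T$, a contradiction. Hence $T=\infty$. Part 1 follows from \eqref{eq:stop} and the bound $|F(z,s)-F(0,0)|\le C_*(\|z\|^2+s)$ for $z\in\cZ$.\qed

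\subsection{Non-convergence}
Here the constants may also depend on $b$. Let $\mathcal C$ be the event that SGD is defined for all $t$ and converges to the power method. We show that the two blocks are balanced on $\mathcal C$, that the noise is nondegenerate, and that a balanced trajectory escapes.

\paragraph{Step 1: Balance.}
Put $\mathsf a_t=\|A_t\|_F^2$ and $\mathsf b_t=\|B_t\|_F^2$. Let $\Sigma_t$ be the sum of $1/\rho_j$ over those $j<t$ with $\|z_j\|\le1/3$ and $\rho_j\ge1$. On $\mathcal C$ and for large $t$, the product $\mathsf a_t\mathsf b_t$ is comparable to $\rho_t^2$, and \eqref{eq:norm} gives
\[
2\eta D_t\le\mathsf a_{t+1}-\mathsf a_t\le C_*/\rho_t+C_*/\mathsf a_t.
\]
If $\mathsf a_t\ge\mathsf b_t/2$, the right side is at most $C_*/\rho_t$. Otherwise $\mathsf a_{t+1}\le\mathsf b_t/2+C_*/\rho_t+C_*\mathsf b_t/\rho_t^2\le\mathsf b_t$. By symmetry, $\max\{\mathsf a_t,\mathsf b_t\}$ increases by at most $C_*/\rho_t$ per step. It diverges, so $\Sigma_t\to\infty$, and eventually $\max\{\mathsf a_t,\mathsf b_t\}\le C_*\Sigma_t$.

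The martingale $\sum(D_j-\EE_jD_j)$, summed over the same indices as $\Sigma_t$, has predictable variation at most $C_*\Sigma_t$. By the martingale strong law, it is $o(\Sigma_t)$ almost surely on $\mathcal C$. Since $\rho_t\EE_tD_t\to\Upsilon$ on $\mathcal C$, eventually $\min\{\mathsf a_t,\mathsf b_t\}\ge\eta\Upsilon\Sigma_t$. Thus there is a deterministic compact interval $\mathcal I\subset(0,\infty)$ such that, almost surely on $\mathcal C$, $\mathsf a_t/\mathsf b_t\in\mathcal I$ for all large $t$.

\paragraph{Step 2: Nondegenerate noise.}
Suppose that the derivative of the sample loss at $(z,s)=(0,0)$ in a direction $(\alpha,\beta)\in\cZ$ vanishes almost surely. By continuity and homogeneity, for almost every $X$ it vanishes for all $a\ne0$. Put $q=\lambda_d/\lambda_1\in(0,1)$ and
\[
\dot T=\sum_{k<L}\bar S^k(\beta\bar S+\bar S\alpha)\bar S^{L-1-k}.
\]
At $a=u+xu_d$ the derivative is $2xq^Lu_d^\top\dot Tu+O(x^2)$. At $a=u_d+xu$ it is $-2xq^{-2L}u^\top\dot Tu_d+O(x^2)$. Hence
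\[
u_d^\top(\beta+q\alpha)u=0,\qquad u^\top(q\beta+\alpha)u_d=0.
\]
By rotation invariance, for some $q\in(0,1)$ these equations hold for every orthonormal pair $(u,u_d)$. So $\beta+q\alpha$ and $q\beta+\alpha$ are multiples of $I$. They are traceless, and therefore $\alpha=\beta=0$. Since $\nabla_zF(0,0)=0$, the minibatch gradient has positive definite covariance on $\cZ$ at $(0,0)$. By continuity this holds uniformly nearby.

\paragraph{Step 3: Escape.}
Condition on the past at a time $t$ at which $\varrho=\mathsf a_t/\mathsf b_t\in\mathcal I$, $\rho_t>0$, and $\kappa=1/\mathsf a_t$ is small. Put $l=\log^2(1/\kappa)$. Run SGD for $\lceil l/\kappa\rceil$ steps, stopping earlier if $\|z_j\|\ge r$, where $r$ is a small constant. By \eqref{eq:norm}, $\mathsf a_j$ and $\mathsf b_j$ change by $O(\kappa)$ per step. So they change by a factor $1+O(\kappa l)$ in total, and $1/\rho_j=O(\kappa)$. The update of $\alpha$ is
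\[
\alpha_{j+1}=\alpha_j-\frac{\eta(d+\|\alpha_j\|_F^2)}{\mathsf a_j}\Big(g_j^\alpha-\frac{\tr g_j^\alpha}d(I+\alpha_j)\Big)+O(\kappa^2),
\]
and that of $\beta$ is analogous. Therefore
\[
z_{j+1}=z_j+\kappa\big(\mathcal X(z_j,\varrho)+\xi_j\big)+O(\kappa^2l).
\]
The $\xi_j$ are bounded martingale differences, with conditional covariance at least $c_*I$ by Step 2. The field $\mathcal X$ is smooth, $\mathcal X(0,\varrho)=0$, and $\mathrm d_z\mathcal X(0,\varrho)=-\eta d\,\diag(I,\varrho I)\sH$. This matrix is similar to a symmetric matrix congruent to $-\sH$. It is thus diagonalizable over $\RR$ and has a positive eigenvalue.

Fix $\varrho_*\in\mathcal I$, and split $z=z_++z_-$ along the positive and nonpositive eigenvalues at $\varrho_*$. Apply the center-stable manifold theorem \citep{Kelley} to the smooth field $(\mathcal X,0)$ at its equilibrium $(0,\varrho_*)$. It gives a locally invariant $C^2$ graph $z_+=\psi(z_-,\varrho)$, where $\psi$ and $\mathrm d\psi$ vanish at $(0,\varrho_*)$. Put $y=z_+-\psi(z_-,\varrho)$. The $C^1$ function $\mathrm d_zy[\mathcal X]$ vanishes on the graph. Its derivative in $z_+$ at $(0,\varrho_*)$ is the expanding part of $\mathrm d_z\mathcal X$. So, in an inner product that makes an eigenbasis orthonormal,
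\[
\langle y,\mathrm d_zy[\mathcal X]\rangle\ge c_*\|y\|^2
\]
near $(0,\varrho_*)$, and $\mathrm d_zy$ is uniformly surjective there. Finitely many such neighborhoods cover $\{0\}\times\mathcal I$. We can therefore choose $r$ and all constants uniformly in $\varrho$, with $y$ defined for $\|z\|\le2r$.

Let $U_j=\kappa+\epsilon\|y_j\|^2$, where $\epsilon\le1$ is a small constant. Taylor's theorem gives $y_{j+1}-y_j=\kappa\,\mathrm d_zy[\mathcal X+\xi_j]+O(\kappa^2l)$. Using $\kappa\|y\|\le\sqrt\kappa(\|y\|^2+\kappa)$, we obtain for small $\kappa$
\[
\EE_j[U_{j+1}-U_j]\ge c_*\epsilon\kappa(\|y_j\|^2+\kappa),\qquad
(U_{j+1}-U_j)^2\le C_*\epsilon^2\kappa^2(\|y_j\|^2+\kappa)\le U_j^2/4.
\]
Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $\kappa\le U_j\le\|y_j\|^2+\kappa$. For small $\epsilon$,
\[
\EE_j[\log U_{j+1}-\log U_j]\ge(c_*\epsilon-C_*\epsilon^2)\kappa\ge c_*\epsilon\kappa/2.
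\]
Since $\log\kappa\le\log U_j\le C_*$, optional stopping bounds the expected number of steps by $C_*\kappa^{-1}\log(1/\kappa)$. By Markov's inequality, $\|z_j\|<r$ throughout the $\lceil l/\kappa\rceil$ steps with conditional probability at most $C_*/\log(1/\kappa)$.

Fix a small $\kappa_0$. Let $\mathcal C_t$ be the event that $\mathsf a_t/\mathsf b_t\in\mathcal I$, $\rho_t>0$, $\mathsf a_t\ge1/\kappa_0$, and $\|z_j\|<r$ for all $j\ge t$. We have shown that $\Pr(\mathcal C_t)\le C_*/\log(1/\kappa_0)$. By Step 1, $\mathcal C\subset\liminf\mathcal C_t$ up to a null set. Fatou's lemma and $\kappa_0\to0$ give $\Pr(\mathcal C)=0$.\qed

\section{Proof of Theorem \ref{thm:depth}}\label{app:depth}
\begin{proof}
\textbf{Deep models.} Apply Lemmas~\ref{lem:nf} and \ref{lem:phi} with $K=\tau=\vt=1$. By sign symmetry, $\Psi(\Pi+G)$ commutes with $\Pi$. Its block on $u^\perp$ is positive semidefinite with trace $\varphi(G)$, and $\varphi(G)\lesssim\eps_0$ by Lemma~\ref{lem:psi}. Hence
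\[
h\ge\varphi(G)+(1-2\varphi(G))\|\Pi^\perp x\|^2\ge\varphi(G)+\tfrac38\|e\|^2-\|x-x_*\|^2.
\]
By Lemma~\ref{lem:chi},
\[
\varphi(G)\ge\varphi(G_0)+\EE\langle\omega(G_0\xi),(G-G_0)\xi\rangle-\|G-G_0\|_F^2,
\]
and $\varphi(G_0)=h(0,1)$. Expand $G$ and $x-x_*$ using Lemma~\ref{lem:nf}(iii), and average over $X$. For small $z\in\cZ$ and some linear functional $\mathcal A$,
\[
F(z,0)\ge F(0,0)+\mathcal A(z)+\big(\tfrac3{16}\mu-\pp^C\eps_0\big)\|z\|^2\ge F(0,0)+\mathcal A(z)+\tfrac\mu8\|z\|^2.
\]
As $F$ is smooth, $\sH\succeq(\mu/4)I$.

\medskip\noindent\textbf{Shallow models.} Let $H\ne0$ be symmetric and traceless. Consider the path $I+\beta=e^{xH}$, $I+\alpha=e^{-xH}$. Since $\nabla_zF(0,0)=0$, the second derivative of $F(\cdot,0)$ along it at $x=0$ is the quadratic form of $\sH$ at $(-H,H)$. We show that this derivative is negative conditionally on almost every $X$.

Put $\varsigma=(\lambda_1/\lambda_2)^L$ and $\kappa=\varsigma-1>0$. The conditional loss is $1-u^\top\Psi(T)u$, where $T=I+\kappa e^{xH}\Pi e^{-xH}$. The vector $k=\Pi^\perp Hu$ is nonzero almost surely. We have $[H,\Pi]=ku^\top-uk^\top$, and the block-diagonal part of $[H,[H,\Pi]]$ is $2\|k\|^2\Pi-2kk^\top$. Put $\bar x=x\|k\|$. In an orthonormal basis starting with $u$ and $k/\|k\|$,
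\[
T=\begin{pmatrix}\varsigma+\kappa\bar x^2&-\kappa\bar x\\ \kappa\bar x&1-\kappa\bar x^2\end{pmatrix}\oplus I_{d-2}+x^2Z+O(x^3),
\]
where $Z$ has zero diagonal. By \eqref{eq:dpsi}, $Z$ does not affect $u^\top\Psi(T)u$ to order $x^2$, so we drop it. Up to $O(x^3)$, the leading block of $TT^\top$ is then
\[
\begin{pmatrix}\varsigma^2+(\kappa^2+2\varsigma\kappa)\bar x^2&\kappa^2\bar x\\ \kappa^2\bar x&1+(\kappa^2-2\kappa)\bar x^2\end{pmatrix}.
\]
Put $\varpi=\kappa/(\kappa+2)\in(0,1)$. To the same order, the eigenvalues of this block are $\varsigma^2(1+4\varpi\bar x^2)$ and $1-4\varpi\bar x^2$, and its eigenvectors are rotated by the angle $\varpi\bar x$.

Let $p_j$ be the weights of Appendix~\ref{app:aux} at $x=0$. They satisfy $\partial p_1/\partial\log\sigma_1^2=p_1(1-p_1)$ and $\partial p_1/\partial\log\sigma_2^2=-p_1p_2$. So the coefficient of $\bar x^2$ in $u^\top\Psi(T)u$ is
\[
4\varpi\,\EE[p_1(1-p_1)+p_1p_2]-\varpi^2\,\EE[p_1-p_2]\ge\varpi\,\EE[3p_1-4p_1^2].
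\]
The weight $p_1$ has the law of $\varsigma^2a_1^2/(1+(\varsigma^2-1)a_1^2)$, which lies between $y-y^2$ and $y$ for $y=\varsigma^2a_1^2$. Therefore
\[
\EE[3p_1-4p_1^2]\ge3\EE y-7\EE y^2=\frac{3\varsigma^2}d\Big(1-\frac{7\varsigma^2}{d+2}\Big)>0,
\]
and the conditional loss has negative second derivative.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
For a $d\times d$ matrix $T\ne0$ and $\xi\sim\mathcal N(0,I_d)$, define
\[
\Psi(T)=\EE\frac{T\xi\xi^\top T^\top}{\|T\xi\|^2},\qquad\text{so that}\qquad\EE_a\ell(Ta)=\tr(\Pi^\perp\Psi(T)).
\]
This map is continuous, and it is smooth at invertible $T$. It satisfies $\Psi(cO_1TO_2)=O_1\Psi(T)O_1^\top$ for $c>0$ and orthogonal $O_1,O_2$. If $T=\diag(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d\ge0$, then $\Psi(T)=\diag(\EE p_j)$, where $p_j=\sigma_j^2\xi_j^2/\sum_k\sigma_k^2\xi_k^2$. Since $\xi_1/\xi_j$ has the Cauchy distribution,
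\begin{equation}\label{eq:cauchy}
\EE\frac{\sigma_j^2\xi_j^2}{\sigma_1^2\xi_1^2+\sigma_j^2\xi_j^2}=\frac{\sigma_j}{\sigma_1+\sigma_j}\qquad(j\ge2).
\end{equation}
In particular, $\EE p_j\le\sigma_j/\sigma_1$ for all $j$, and $\EE[1-p_1]\ge\sigma_2/(2\sigma_1)$.

\begin{lemma}\label{lem:psi}
For invertible $T$, $\|\mathrm d\Psi(T)[H]\|_*\le4d^2\|H\|/\|T\|$. For all nonzero $T$ and $T'$, $\|\Psi(T')-\Psi(T)\|_*\le8d^2\|T'-T\|/\|T\|$.
\end{lemma}
\begin{proof}
We may take $T$ diagonal. Let $E_{ij}$ be the matrix units. Differentiating under the expectation and using the sign symmetries of $\xi$ gives
\begin{equation}\label{eq:dpsi}
\mathrm d\Psi(T)[E_{ij}]=\frac{\EE[p_j(1-2p_i)]}{\sigma_j}(E_{ij}+E_{ji})\qquad(i\ne j),
\end{equation}
and $\mathrm d\Psi(T)[E_{jj}]=\frac2{\sigma_j}\EE[p_j(E_{jj}-\diag(p_1,\dots,p_d))]$. Each has nuclear norm at most $4\EE p_j/\sigma_j\le4/\sigma_1$. Summing over the entries of $H$ proves the first claim.

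The second claim is trivial if $\|T'-T\|>\|T\|/2$. Otherwise we may assume by continuity that $T$ is invertible. We then integrate the first claim along the segment from $T$ to $T'$, which contains only finitely many singular matrices.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $\Pi=uu^\top$, $G=\Pi^\perp G\Pi^\perp$ and $\chi(s)=\EE[s^2/(\xi_1^2+s^2)]$. Then
\[
\varphi(G):=1-u^\top\Psi(\Pi+G)u=\EE\chi(\|G\xi\|).
\]
On $[0,\infty)$ we have $0<\chi'\le2$ and $-2\le\chi''<0$. For nonzero $y,y_0$, the function $\omega(y)=\chi'(\|y\|)y/\|y\|$ satisfies
\begin{align*}
\|\omega(y)-\omega(y_0)\|&\le2\|y-y_0\|+4\big(\|y-y_0\|/\|y_0\|\big)^{1/2},\\
\chi(\|y\|)&\ge\chi(\|y_0\|)+\langle\omega(y_0),y-y_0\rangle-\|y-y_0\|^2.
\end{align*}
\end{lemma}
\begin{proof}
The formula for $\varphi$ holds because $u^\top\xi$ and $G\xi$ are independent. From $s^2/(x^2+s^2)=s\int_0^\infty e^{-st}\cos(xt)\,dt$ we get
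\[
\chi(s)=s\int_0^\infty e^{-st-t^2/2}\,dt=1-\int_0^\infty te^{-st-t^2/2}\,dt,
\]
which gives the bounds on $\chi'$ and $\chi''$. The first inequality follows from $\big\|y/\|y\|-y_0/\|y_0\|\big\|\le2\min\{1,\|y-y_0\|/\|y_0\|\}$. The second holds because $\chi(s)+s^2$ is convex and increasing, so that $\chi(\|y\|)+\|y\|^2$ is convex.
\end{proof}

\begin{lemma}\label{lem:mu}
For a rotation-invariant distribution with $\lambda_1>\lambda_2$ almost surely, the inequality in (B3) holds with the value of $\mu$ in Example~\ref{ex}.
\end{lemma}
\begin{proof}
Given the spectrum, we may take the eigenbasis to be uniformly distributed. For traceless $H$ and $j\ge2$,
\[
(d-1)\EE(u_j^\top Hu)^2=\EE\|Hu\|^2-\EE(u^\top Hu)^2\ge\frac{\|H\|_F^2}d-\frac{2\|H\|_F^2}{d(d+2)}=\frac{\|H\|_F^2}{d+2}.
\]
So the left side of (B3) is at least $\EE\|\beta+(\lambda_j/\lambda_1)\alpha\|_F^2/(d+2)$, with $j$ uniform in $\{2,\dots,d\}$. The second-moment matrix of $(1,\lambda_j/\lambda_1)$ has determinant $\operatorname{Var}(\lambda_j/\lambda_1)$ and trace at most $2$. Its least eigenvalue is therefore at least half this variance.
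\end{proof}

\end{document}
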